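\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{remark}{\bf Remark}[section]
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{\bf\Large Viscosity-uniform stabilization and the inviscid limit of the Burgers' equation with memory under Neumann boundary feedback control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Burgers' equation with an exponential memory kernel on the unit interval, driven to a constant state by the cubic Neumann feedback of Singh and Kundu. The known global decay rate for this closed loop vanishes with the viscosity $\nu$. We prove that the energy decays exponentially with a rate and a constant that depend neither on $\nu$ nor on the size of the $L^2$ data. We then let $\nu\to0$ for arbitrary $L^2$ data. A subsequence converges strongly to a global weak solution of the inviscid equation, which is a genuinely nonlinear $2\times2$ system of balance laws. The limit satisfies the energy inequality, decays at the same rate, and obeys the feedback law in a relaxed (Young measure) sense. On any time interval where the inviscid closed loop has a Lipschitz solution, the whole family converges to it with order $\nu^{1/2}$. The proofs rest on an explicit family of entropies and on a bound for their production that requires only finite energy.
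\end{abstract}

\textbf{MSC Classification (2020):} 93D15, 93D23, 35L65, 35B25, 35R09.

\section{Introduction.}
The subject of this article is the boundary control problem
\begin{align}
y_t+yy_x-\nu y_{xx}-\rho\int_0^te^{-\delta(t-s)}y_{xx}(x,s)\,ds&=0,\qquad (x,t)\in(0,1)\times(0,\infty),\label{y1}\\
y_x(0,t)=v_0(t),\qquad y_x(1,t)&=v_1(t),\qquad t>0,\label{y2}\\
y(x,0)&=y_0(x),\qquad x\in(0,1),\label{y3}
\end{align}
when the viscosity $\nu>0$ is small. The memory parameters $\rho,\delta>0$ are fixed, and $v_0,v_1$ are feedback controls meant to drive $y$ to a constant $w_d\ge0$.

The model has two sources of dissipation, an instantaneous viscous stress and a relaxing elastic stress. Only the second is left at $\nu=0$. It does not regularize: the equation becomes a quasilinear hyperbolic system, and shocks must be allowed for.

For $\rho=0$, global stabilization by cubic boundary feedback goes back to Krstic \cite{Kr}; see also \cite{BK,KP}. With memory, Akram and Mitra \cite{AM} obtained local stabilization by a distributed control. Singh and Kundu \cite{SK} constructed the Neumann feedback used below and proved global exponential stabilization at a rate not exceeding $\nu/2$. Their computations at $\nu=0.1$ show faster decay as $\rho$ grows, which this rate cannot reflect. This raises two questions. Can the memory take the place of the viscosity in global stabilization? Does the closed loop have a limit as $\nu\to0$?

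For hyperbolic systems, boundary stabilization in the presence of shocks is known for $2\times2$ conservation laws with small $BV$ data \cite{CEGGP}. Bastin, Coron and Hayat \cite{BCH} prove global results for scalar laws coupled only through the boundary, and list interior coupling among the open problems. Pan and Zhao \cite{PZ} obtain exponential decay of large bounded entropy solutions of the damped Euler equations on an interval. In the scalar conservation laws with memory of \cite{CC}, the kernel acts on the first order flux, so the structure is different from that of \eqref{y1}.

Compensated compactness for $2\times2$ systems is due to Tartar \cite{Ta} and DiPerna \cite{Di}. Unbounded solutions were treated by Shearer \cite{Sh} for elasticity, and by Chen and Perepelitsa \cite{CP} for the Navier--Stokes equations with physical viscosity. In \eqref{y1} the viscosity also acts on one unknown only, but two further difficulties appear. The usual estimate for the gradient of the other unknown does not close, because of the convection term. Moreover, the entropies we need have Hessians that are not dominated by the Hessian of the energy.

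We answer both questions for arbitrary finite-energy data. The results are the following.
\begin{itemize}
\item Under the feedback of \cite{SK}, the energy satisfies $E(t)\le Ce^{-2\alpha t}E(0)$, where $C$ and $\alpha>0$ are independent of $\nu>0$ and of the data (Theorem \ref{T1}). The target $w_d=0$ is included. For this target no such estimate holds without memory.
\item As $\nu\to0$, a subsequence of the states converges strongly in $L^p$, locally in time, for every $p<7/2$. The limit is a global weak solution of the inviscid system. It satisfies the energy inequality and the same decay estimate, and it obeys the feedback law in a relaxed sense (Theorem \ref{T3}).
\item While the inviscid closed loop has a Lipschitz solution, the states and their boundary values converge to it with order $\nu^{1/2}$ (Theorem \ref{T4}).
\end{itemize}
The first two results both follow from Lemma \ref{Lprod}, which bounds the entropy production uniformly in $\nu$.

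Several ideas are adapted from earlier work. Entropies written as integrals over a kinetic variable appear in \cite{LPT,PT}, and the use of entropies with one-sided support to reduce a Young measure is due to Serre \cite{Se}. Our corrector is a localized form of the effective velocity of \cite{BD}. We also use the commutator formula of \cite{CET}, the interaction identity as in \cite{GP}, a cross term of the kind familiar for partially dissipative systems \cite{BZ}, and the relative energy method \cite{Da}.

We write $(\cdot,\cdot)$ and $\norm{\cdot}$ for the inner product and norm of $L^2(0,1)$, and $\langle\xi\rangle=(1+\xi^2)^{1/2}$. The letters $C,c$ denote positive constants that are independent of $\nu$, except in Section \ref{S3}. Two standard tools are used.
\begin{itemize}
\item \textbf{Div-curl lemma \cite{Ta,Mu}:} Let $(\eta_n,q_n)$ and $(\hat\eta_n,\hat q_n)$ converge weakly-$*$ in $L^\infty$ of a bounded open set to $(\eta,q)$ and $(\hat\eta,\hat q)$. Suppose that each of $\partial_t\eta_n+\partial_xq_n$ and $\partial_t\hat\eta_n+\partial_x\hat q_n$ is the sum of a sequence tending to zero in $H^{-1}$ and a sequence bounded in $L^1$. Then $\eta_n\hat q_n-q_n\hat\eta_n\to\eta\hat q-q\hat\eta$ in distributions.
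\item \textbf{Van der Corput's lemma \cite[Chapter VIII]{St}:} If $\varphi''\ge1$ on an interval, $h$ is $C^1$ with compact support there, and $k>0$, then $|\int he^{ik\varphi}|\le Ck^{-1/2}\int|h'|$ with an absolute constant $C$.
\end{itemize}

Set $a=w_d$, $w=y-a$ and $z=\int_0^te^{-\delta(t-s)}w_x(s)\,ds$. For gains $c_0,c_1>0$, put
\[
f(s)=as+\frac{s^2}{2},\qquad g_i(s)=(c_i+a)s+\frac{2}{9c_i}s^3,\quad i=0,1.
\]
The feedback of \cite{SK} is $\nu v_0=g_0(w(0,t))-\rho z(0,t)$ and $\nu v_1=-g_1(w(1,t))-\rho z(1,t)$. The closed loop is therefore
\begin{gather}
w_t+f(w)_x=(\nu w_x+\rho z)_x,\qquad z_t+\delta z=w_x,\label{sys}\\
\nu w_x+\rho z=g_0(w)\ \text{ at }x=0,\qquad \nu w_x+\rho z=-g_1(w)\ \text{ at }x=1.\label{bc}
\end{gather}
We allow any initial state $(w_0,z_0)\in L^2(0,1)^2$. Problem \eqref{y1}--\eqref{y3} is the case $z_0=0$. With $F_0=f-g_0$ and $F_1=f+g_1$, the weak form of the first equation is
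\begin{equation}\label{weak}
\langle w_t,\phi\rangle=(f(w)-\rho z-\nu w_x,\phi_x)+F_0(w(0))\phi(0)-F_1(w(1))\phi(1),\qquad\phi\in H^1(0,1).
\end{equation}
By Theorem \ref{T2}, there is a unique global solution, and $E=\frac12(\norm w^2+\rho\norm z^2)$ satisfies
\begin{equation}\label{energy}
E'=-\cD,\qquad \cD=\nu\norm{w_x}^2+\rho\delta\norm z^2+B_0(w(0))+B_1(w(1)).
\end{equation}
Here, by Young's inequality,
\[
B_i(s)=sg_i(s)-(-1)^i\Big(\frac{as^2}2+\frac{s^3}3\Big)\ge\frac{c_i}2s^2+\frac{s^4}{6c_i}.
\]
Replacing $t$ by $\sqrt\rho\,t$ and dividing $w,\nu,\delta,a,c_0,c_1$ by $\sqrt\rho$ turns the problem into the same one with $\rho=1$. We take $\rho=1$ in all proofs.

Section \ref{S2} constructs the entropies, bounds their production and proves the uniform decay. Section \ref{S3} treats well-posedness for fixed $\nu$. Section \ref{S4} contains the inviscid limit and the error estimate, and Section \ref{S5} lists what remains open.

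\section{Stabilization.}\label{S2}
The dissipation $\cD$ controls $\norm z^2$, but it controls $\norm w^2$ only with a factor $\nu$. The standard way to recover $\norm w^2$ is to test \eqref{weak} with $\int_0^xz$. This produces the term $\int w^2z$, which the energy does not bound. We control it with other entropies.

\subsection{Entropy Pairs.}
With $u=a+w$, the principal part of \eqref{sys} is $u_t+(u^2/2-z)_x=0$, $z_t-u_x=0$. An entropy pair $(\eta,q)$ is a solution of
\begin{equation}\label{ent}
q_u=u\eta_u-\eta_z,\qquad q_z=-\eta_u,\qquad\text{so that}\qquad \eta_{uu}=\eta_{zz}-u\eta_{uz}.
\end{equation}
For $\tau>0$, let
\[
\varphi(\tau)=z-u\tau+\frac{\tau^2}2-\log\tau,\qquad \lambda=\lambda(u)=\frac{u+\sqrt{u^2+4}}2 .
\]
Then
\begin{equation}\label{phi}
\tau\varphi_\tau=(\tau-\lambda)(\tau+\lambda^{-1}),\qquad\varphi_{\tau\tau}=1+\tau^{-2},\qquad
W(u,z):=\min\varphi=z+1-\frac{\lambda^2}2-\log\lambda .
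\end{equation}
The number $\lambda$ is the positive characteristic speed, and $W$ is a Riemann invariant with $W_u=-\lambda$.

Let $\cG$ be the class of smooth $G:\R\to\R$ such that, for some $\Lambda\geq1$,
\[
G=0\ \text{ on }[\Lambda,\infty),\qquad |G^{(j)}(\xi)|\le\Lambda\langle\xi\rangle^{1/2-j},\quad j=1,2,3.
\]
For $G\in\cG$, define
\begin{equation}\label{pair}
\eta(u,z)=\int_0^\infty G(\varphi)\,\frac{d\tau}\tau,\qquad q(u,z)=\int_0^\infty G(\varphi)\,d\tau .
\end{equation}
This is an entropy pair, because $q_z=-\eta_u$ and $q_u-u\eta_u+\eta_z=-\int G'(\varphi)\varphi_\tau\,d\tau=0$. If $G=0$ on $[\xi_0,\infty)$, the pair vanishes where $W\ge\xi_0$. We use the notation
\[
L=1+u^2,\qquad \omega=\Big(\frac{L}{L^2+z^2}\Big)^{1/2},\qquad \cA H(\xi)=\int_\R H\Big(\xi+\frac{y^2}2\Big)dy .
\]

\begin{lemma}\label{Lent}
Let $G\in\cG$. There are $A$ and $C$, depending only on $\Lambda$, such that
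\begin{gather}
|\eta_u|+|\eta_{uz}|+|\eta_{zz}|\le C,\qquad|\eta_z|\le C(L+|z|)^{1/2},\qquad|q|\le C(L+|z|),\label{e1}\\
\eta_{uz}=-\one_{\{u\ge1\}}\,\cA G''\Big(z-\frac{u^2}2-\log u\Big)+O(L^{-1/2}),\label{e2}\\
|\eta_{uz}|\le C\omega\quad\text{if }|z|\ge AL.\label{e3}
\end{gather}
If $G$ is supported in a compact interval $I$, then $|\eta|+|q|\le C_I\sup|G|$.
\end{lemma}
\begin{proof}
The function $\varphi$ is monotone on each side of $\lambda$. By \eqref{phi}, $|\varphi_\tau|\ge|\tau-\lambda|$ and $|\tau\varphi_\tau|\ge|\tau/\lambda-1|$. Hence the preimage of a unit interval has uniformly bounded measure for $(1+\tau^{-1})d\tau$, and
\[
\int_0^\infty|H(\varphi)|(1+\tau^{-1})\,d\tau\le C\sum_{n\in\mathbb Z,\ n\ge W-1}\ \sup_{[n,n+1]}|H| .
\]
Since $W\ge z-CL$, this gives the last assertion and the bounds on $\eta_z,\eta_{uz},\eta_{zz}$. Next, $\varphi_{\tau\tau}\ge1$ implies $\varphi_\tau^2\ge2(\varphi-W)$. Thus, for $W<\Lambda$,
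\begin{equation}\label{abel}
|\eta_u|\le\int_0^\infty|G'(\varphi)|\,d\tau\le C\int_W^\Lambda(\Lambda-\xi)^{-1/2}(\xi-W)^{-1/2}d\xi= C\pi .
\end{equation}
The pair vanishes for $z\ge AL$ if $A$ is large, so the bound on $q$ follows from $q_z=-\eta_u$.

We have $\eta_{uz}=-\int G''(\varphi)\,d\tau$. As $\cA G''$ is bounded, \eqref{e2} needs proof only for $|u|\ge2$. If $u\le-2$, then $\varphi_\tau\ge|u|/2$ for $\tau\ge2/|u|$, and so
\[
|\eta_{uz}|\le2\big(\norm{G''}_{L^\infty}+\norm{G''}_{L^1}\big)/|u|.
\]
If $u\ge2$, write $\tau=u+y$ and $\xi=z-u^2/2-\log u$, so that $\varphi=\xi+y^2/2-\log(1+y/u)$. For $|y|\ge u/2$, both $\varphi$ and $\xi+y^2/2$ have slope at least $u/4$ in absolute value. This range contributes $O(1/u)$ to both integrals. For $|y|\le u/2$,
\[
|G''(\varphi)-G''(\xi+y^2/2)|\le C\frac{|y|}u\langle\xi+y^2/2\rangle^{-5/2},
\]
and the integral of the right side is $O(1/u)$.

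For \eqref{e3} it remains to consider $z\le-AL$, with $A\ge64$. Put $\tau_0=|z|^{1/2}/2$. On $[e^{-|z|/8},\tau_0]$ we have $\varphi\le-|z|/2$, so $\int_0^{\tau_0}|G''(\varphi)|\,d\tau\le C/|z|$. On $[\tau_0,\infty)$ we have $\varphi_\tau\ge\tau_0/2$ and $\varphi_{\tau\tau}\le2$. Integration by parts and \eqref{abel} give
\[
\int_{\tau_0}^\infty G''(\varphi)\,d\tau=-\frac{G'(\varphi(\tau_0))}{\varphi_\tau(\tau_0)}+\int_{\tau_0}^\infty G'(\varphi)\frac{\varphi_{\tau\tau}}{\varphi_\tau^2}\,d\tau=O(|z|^{-1}).
\]
Finally, $|z|^{-1}\le\sqrt2\,\omega$ in this region.
\end{proof}

By \eqref{ent} and \eqref{e2}, $\eta_{uu}$ is in general of size $u$ near the parabola $z=u^2/2$. The energy cannot dominate such an entropy, so we use a second member of $\cG$ instead. We say that $G^*\in\cG$ \emph{dominates} $G$ if $|\cA G''|\le\cA (G^{*})''$. Let $\Phi(\xi)=(2\max\{-\xi,0\})^{1/2}$.

\begin{lemma}\label{Ldom}
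Let $\gamma\ge0$ be smooth, vanish near $+\infty$, and be a multiple of $|\xi|^{-3/2}$ near $-\infty$ (possibly zero). Then $\gamma*\Phi\in\cG$ and $\cA(\gamma*\Phi)''=\pi\gamma$, so $\gamma*\Phi$ dominates itself. If $G\in\cG$ vanishes on $[\xi_0,\infty)$ and $G'$ has compact support, then $G$ is dominated by some $G^*$ that vanishes on $[\xi_0+\frac18,\infty)$.
\end{lemma}
\begin{proof}
To bound $(\gamma*\Phi)^{(j)}$ at a large negative point $\xi$, split $\gamma$ by a smooth cutoff of width comparable to $|\xi|$, placed at $\xi/2$. Put the derivatives on $\Phi$ in the right part and on $\gamma$ in the left part. The two contributions are $O(|\xi|^{1/2-j})$ and $O(|\xi|^{-j})$.

We have $\cA H(\xi)=\sqrt2\int_\xi^\infty H(\zeta)(\zeta-\xi)^{-1/2}d\zeta$. Hence $\cA\Phi'=-\pi\one_{(-\infty,0)}$, which gives the identity. If $G'$ has compact support, one integration by parts shows that $\cA G''=O(\langle\xi\rangle^{-3/2})$. Also $\cA G''=0$ on $[\xi_0,\infty)$. Choose $\gamma\ge|\cA G''|/\pi$, vanishing on $[\xi_0+\frac18,\infty)$, and take $G^*=\gamma*\Phi$.
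\end{proof}

The next lemma provides two pairs whose determinant has a sign. In it $a$ may be any real number. We write $W_0=W(a,0)$ and $\varrho=((u-a)^2+z^2)^{1/2}$.

\begin{lemma}\label{Lsign}
For every $M\ge1$ there are dominated functions $G_1,G_2\in\cG$ whose pairs $(\eta_j,q_j)$ vanish outside $\Omega=\{W\le W_0-M^2/4\}$. On $\Omega$,
\begin{equation}\label{size}
\varrho\ge cM,\qquad|\eta_j|\le C(|u-a|+|z|^{3/2}),\qquad|\eta_j|\le C\varrho^2/M .
\end{equation}
The determinant $\Pi=\eta_2q_1-\eta_1q_2$ is nonnegative on $\R^2$, and
\begin{align}
\Pi&\ge c(u-a)^2|z|&&\text{if }M=1,\ u\ge a,\ z\le-1,\label{P1}\\
\Pi&\ge cMu^2&&\text{if }u\ge A_1M,\ z\le u^2/4.\label{P2}
\end{align}
The constants $c,C,A_1$, and $\Lambda$ for $G_1,G_2$ and their dominating functions, do not depend on $M$.
\end{lemma}
\begin{proof}
Let $\gamma_1,\gamma_2\ge0$ be smooth, of unit mass, and supported in $[-\frac58,-\frac12]$ and $[-\frac12,-\frac14]$ respectively. Put
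\[
\hat G_1=\gamma_1*\Phi,\qquad \hat G_2(\xi)=\int_\xi^\infty\gamma_2,\qquad G_j(\xi)=M\hat G_j\Big(\frac{\xi-W_0}{M^2}\Big).
\]
By Lemma \ref{Ldom}, the $\hat G_j$ have dominating functions that vanish on $[-\frac18,\infty)$, and we rescale these in the same way. The rescaling preserves domination and the bounds $|G^{(k)}(\xi)|\le C|\xi-W_0|^{1/2-k}$. So $\Lambda$ is independent of $M$.

Since $W_0-W\le C(\varrho+\varrho^2)$, we have $\varrho\ge cM$ on $\Omega$. By \eqref{e1},
\[
|\eta_j(u,z)|\le C|u-a|+|\eta_j(a,z)|\le C|u-a|+C|z|^{3/2}\one_{\{z\le-M^2/4\}},
\]
and \eqref{size} follows.

For $\xi>W$, let $\tau_1<\lambda<\tau_2$ be the roots of $\varphi=\xi$, and set
\begin{equation}\label{eq}
\mathsf e(\xi)=\log(\tau_2/\tau_1),\qquad\mathsf q(\xi)=\tau_2-\tau_1 .
\end{equation}
Then $(\eta_j,q_j)=-\int_W^\infty G_j'(\xi)(\mathsf e,\mathsf q)(\xi)\,d\xi$. From $\varphi(\tau_1)=\varphi(\tau_2)$ we get
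\[
\sigma:=\mathsf e/\mathsf q=\tfrac12(\tau_1+\tau_2)-u .
\]
Use $\ell=\log(\lambda/\tau_1)$ as a parameter. It increases with $\xi$, and
\[
\xi-W=\Xi(\ell):=\frac{\lambda^2}2(1-e^{-\ell})^2+e^{-\ell}-1+\ell .
\]
Now $d\tau_1/d\ell=-\tau_1$ and $d\tau_2/d\ell=-\tau_1\varphi_\tau(\tau_1)/\varphi_\tau(\tau_2)$. Also $\varphi_\tau(\tau_1)+\varphi_\tau(\tau_2)=2\sigma-\tau_1^{-1}-\tau_2^{-1}$. Therefore
\begin{equation}\label{mono}
2\varphi_\tau(\tau_2)\frac{d\sigma}{d\ell}=1+\frac1\varkappa-\frac{2\log\varkappa}{\varkappa-1},\qquad\varkappa=\frac{\tau_2}{\tau_1}\ge e^\ell .
\end{equation}
The right side is positive for $\varkappa>1$ and tends to $1$ at infinity. In particular $\sigma$ is increasing.

Let $\xi_1=W_0-M^2/2$. The nonnegative functions $-G_2'$ and $-G_1'$ are supported to the right and to the left of $\xi_1$, respectively. Hence
\begin{equation}\label{Pi}
\Pi=\int_W^\infty\!\!\int_W^\infty G_2'(\xi)G_1'(\zeta)\,\mathsf q(\xi)\mathsf q(\zeta)\big(\sigma(\xi)-\sigma(\zeta)\big)\,d\xi\,d\zeta
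\end{equation}
has a nonnegative integrand.

Put $X=\xi_1-W$, and let $\ell_1$ solve $\Xi(\ell_1)=X$. We claim that
\begin{equation}\label{claim}
\Pi\ge cMX\ell_1\qquad\text{if }u\ge a,\quad X\ge M^2/2,\quad\ell_1\ge c',
\end{equation}
where $c$ depends on $c'>0$. Indeed, $\lambda\ge\lambda_0:=\lambda(a)$, so $\varphi_{\tau\tau}\le C$ on $[\lambda,\infty)$. This gives $\varphi_\tau(\tau_2)\le C\mathsf q$ and $\mathsf q(\zeta)\ge c(\zeta-W)^{1/2}$. Consider $W<\zeta\le W+X/4$. There $-G_1'(\zeta)\ge(2X)^{-1/2}$. Also $\ell(\zeta)\le\ell_1/2$, because $\Xi(\ell)/\ell^2$ is decreasing. Integrating \eqref{mono} over $[\ell_1/2,\ell_1]$ yields
\[
\mathsf q(\xi)\big(\sigma(\xi)-\sigma(\zeta)\big)\ge\mathsf q(\xi_1)\big(\sigma(\xi_1)-\sigma(\zeta)\big)\ge c\,\ell_1,\qquad\xi\ge\xi_1 .
\]
Since $-G_2'$ has mass $M$, \eqref{Pi} gives \eqref{claim}.

For $u\ge a$ we have $X\ge-z-M^2/2+(\lambda^2-\lambda_0^2)/2$. In the case \eqref{P1}, this shows $X\ge\frac12$ and $X\ge c(u-a)^2$. Comparing it with
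\[
\Xi(\ell)\le(\lambda^2-\lambda_0^2)/2+(1+\lambda_0^2/2)\ell
\]
gives $\ell_1\ge c|z|$. In the case \eqref{P2} with $A_1$ large, $X\ge\lambda^2/8\ge u^2/8\ge M^2/2$. Then $\Xi(\ell)\le(\lambda^2+1)\ell^2/2$ gives $\ell_1\ge c$. Both bounds now follow from \eqref{claim}.
\end{proof}

\subsection{Entropy Production.}\label{SS}
Until the end of Lemma \ref{Lint}, we assume $0<\nu\le1$, $0\le t\le1$ and $E_0:=E(0)\le E_*$. Constants may depend on $E_*$.

The sign of $a$ is not used in this part, and the feedback enters only through \eqref{energy}, the lower bound on $B_i$, and $|F_i(s)|\le C(|s|+|s|^3)$. So every result also applies after the \emph{reflection}
\[
(x,w,z,a)\mapsto(1-x,-w,z,-a).
\]

Extend $w$, $z$ and $w_x$ by zero outside $(0,1)$. The symbol $w_x$ always denotes this extension. If $\mathsf d_i$ is the Dirac mass at $i$, then on the whole line
\begin{equation}\label{line}
w_t+\partial_x(f(w)-z-\nu w_x)=F_0\mathsf d_0-F_1\mathsf d_1,\qquad z_t+\delta z=w_x=\partial_xw-w(0)\mathsf d_0+w(1)\mathsf d_1,
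\end{equation}
where $F_i=F_i(w(i))$. Fix a smooth even function $\kappa\ge0$ of unit mass, supported in $[-1,1]$. Write $\kappa_\nu=\nu^{-1}\kappa(\cdot/\nu)$ and $\bar h=\kappa_\nu*h$. Put
\[
D_x=\nu\partial_x,\quad D_t=\nu\partial_t,\quad U=a+\bar w,\quad Z=\bar z,\quad U_j=D_x^jU,\quad Z_1=D_xZ,\quad v=Z_1-UU_1 .
\]
From now on $L,\omega,\varrho$ and all entropies are evaluated at $(U,Z)$. Define
\begin{gather*}
S(x)^2=\nu\int_{x-10\nu}^{x+10\nu}w_x^2+\sum_{i=0}^1\one_{\{|x-i|\le10\nu\}}w(i)^2,\qquad \cI(h)=\frac1\nu\int_0^1\!\!\int_\R h\,dx\,dt,\\
b(x)=\sum_{i=0}^1\one_{\{|x-i|\le10\nu\}}\big(|w(i)|+|w(i)|^3\big),\qquad b_0(x)=\sum_{i=0}^1\one_{\{|x-i|\le\nu\}}|w(i)| .
\end{gather*}
The oscillation of $w$ on $[x-10\nu,x+10\nu]$ is at most $CS(x)$. By \eqref{energy},
\begin{equation}\label{Sb}
S^2\le C\cD,\qquad\int_\R S^2dx\le C\nu\cD,\qquad\cI(S^2)\le CE_0,\qquad\cI(b)\le CE_0^{1/2}.
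\end{equation}
The commutator
\[
\overline{w^2}-\bar w^2=\frac12\iint\kappa_\nu(x-y)\kappa_\nu(x-y')\big(w(y)-w(y')\big)^2dy\,dy'
\]
satisfies $|D_x(\overline{w^2}-\bar w^2)|\le CS^2$. Mollifying \eqref{line} therefore gives
\begin{equation}\label{moll}
D_tU=v+U_2+r,\qquad D_tZ=U_1+r_1,
\end{equation}
where
\begin{equation}\label{rem}
|U_1|+|U_2|\le CS,\qquad|r|\le C(S^2+b),\qquad|r_1+\nu\delta Z|+|D_xr_1+\nu\delta Z_1|\le Cb_0 .
\end{equation}

The energy gives no bound on $Z_1$. The next lemma supplies a truncated, weighted one. Let $I_x=[x-3\nu,x+3\nu]$. Let $m(x)$ be the mean of $|z|$ over $I_x$, and let $N(x)$ be the mean of $|z(y)-z(y')|$ over $I_x\times I_x$. Set $Y=\min\{1,N\omega\}$.

\begin{lemma}\label{Lbase}
There is a function $Q\ge0$ with $\cI(Q)\le CE_0^{1/2}$ such that
\begin{equation}\label{Q}
Y^2+S^2+b+(\nu m+b_0)(L+|Z|)^{1/2}\le CQ .
\end{equation}
Moreover, $\int_0^1\!\int_\R|z-Z|\,dx\,dt\le C\nu^{1/2}$.
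\end{lemma}
\begin{proof}
Let $0<h\le6\nu$, and write $\Delta g=g(x+h)-g(x)$. Put $U^h=a+h^{-1}\int_x^{x+h}w$ and $L_h=1+(U^h)^2$. By \eqref{line},
\[
h\,\partial_tU^h=\Delta z-\Delta f(w)+\nu\Delta w_x+O(b),\qquad|\Delta f(w)|\le C(|U^h|S+S^2).
\]
Let $\Theta(u,z)=z/(1+u^2+|z|)$ and $P(u,z)=\int_a^u\Theta(s,z)\,ds$. Then $|\Theta|\le1$ and $0\le\Theta_z\le(1+u^2)^{-1}$. Define
\[
K_h=\int_\R\big[P(U^h(x),z(x+h))-P(U^h(x),z(x))\big]dx,\qquad\text{so that}\quad|K_h|\le2\norm w .
\]
Set $[\Theta]=\Theta(U^h(x),z(x+h))-\Theta(U^h(x),z(x))$ and $\Gamma_h=[\Theta]\Delta z\ge0$. Differentiating and shifting $x$ in one term gives
\[
K_h'=\int_\R[\Theta]\,\partial_tU^h\,dx+\int_\R z_t(x)\big[P_z(U^h(x-h),z(x))-P_z(U^h(x),z(x))\big]dx .
\]
The last bracket is at most $CS$ in absolute value. Also $|[\Theta]|\le2$ and $L_h[\Theta]^2\le\Gamma_h$. Therefore
\[
\int_\R\Gamma_h\,dx\le hK_h'+C\int_\R\Big(\Gamma_h^{1/2}(S+\nu|\Delta w_x|)+S^2+b+\nu(|w_x|+|z|)S\Big)dx .
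\]
Young's inequality, \eqref{energy} and \eqref{Sb} yield $\cI(\Gamma_h)\le CE_0^{1/2}$, uniformly in $h$. Considering equal and opposite signs of $z(x)$ and $z(x+h)$ separately, we find
\begin{equation}\label{Gam}
\Gamma_h\ge\frac{L_h(\Delta z)^2}{(L_h+|z(x)|)(L_h+|z(x+h)|)} .
\end{equation}
Since $L_h\ge1$, the Cauchy--Schwarz inequality and the energy bound give $\iint|\Delta z|\le C\nu^{1/2}$. Averaging over $h$ proves the last assertion.

Let $\Gamma(x)$ be the mean of $\Gamma_{|y-y'|}(\min\{y,y'\})$ over $(y,y')\in I_x\times I_x$, and put
\[
Q=\Gamma+S^2+b+\nu m(1+|U|+m).
\]
Then $\cI(Q)\le CE_0^{1/2}$. As $|Z|\le Cm$, it remains to bound $Y^2$ and $b_0(L+|Z|)^{1/2}$.

If $S(x)\ge1$, then $Y^2\le S^2$. Otherwise every $L_h$ occurring in $\Gamma(x)$ is comparable to $L$. Then \eqref{Gam} and the Cauchy--Schwarz inequality give $LN^2\le C\Gamma(L+m)^2$. Since $m\le|Z|+CN$, we obtain $\Gamma\ge c\min\{L,N^2\omega^2\}\ge cY^2$.

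If $b_0(x)\ne0$, at least a third of $I_x$ lies outside $(0,1)$, where $w=z=0$. Thus $L$ and all the $L_h$ are at most $C(1+S^2)$. Taking $y'$ in this third, \eqref{Gam} gives $|z(y)|\le L_h+2\Gamma_h$. Hence $|Z|\le Cm\le C(1+S^2+\Gamma)$. Since $b_0\le b$ and $b_0\le CS$, we conclude that $b_0(L+|Z|)^{1/2}\le CQ$.
\end{proof}

We come to the main estimate. The viscous term produces the indefinite product $\eta_{uz}U_1v$. A corrector turns this product into a multiple of $v^2$, whose coefficient has a sign, up to harmless terms, for a dominating entropy.

\begin{lemma}\label{Lprod}
Let $G\in\cG$ be dominated by $G^*$. There are functions $\tilde\eta,\tilde q$ of $(x,t)$ such that
\[
|\tilde\eta-\eta|\le C|\eta_u|L^{-1/2}Y,\qquad|\tilde q-q|\le C|\eta_u|S,\qquad\int_0^1\!\!\int_\R|\partial_t\tilde\eta+\partial_x\tilde q|\,dx\,dt\le CE_0^{1/2}.
\]
The constants depend on $G$ and $G^*$ only through $\Lambda$.
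\end{lemma}
\begin{proof}
\emph{Step 1: cutoffs.} Take $A$ as in Lemma \ref{Lent}, for both $G$ and $G^*$. Let $0\le\theta\le1$ be smooth, equal to $1$ on $[-1,1]$, and supported in $[-2,2]$. Let $n(y)$ be the mean of $|z(y')-z(y'')|$ over $[y-2\nu,y+2\nu]^2$. For $|x-y|\le\nu$ we have
\[
|Z_1(x)|\le Cn(y),\qquad n(y)\le CN(x),\qquad|D_tn(y)|\le CS(x)+\nu\delta n(y).
\]
Define
\[
\chi(x)=\int\kappa_\nu(x-y)\,\theta\big(n(y)\omega(x)\big)\,dy,\qquad\vartheta(u,z)=\theta\Big(\frac z{A(1+u^2)}\Big).
\]
There is $c_*>0$ such that $\chi=1$ on the open set $\{Y<c_*\}$. In particular $1-\chi\le CY$. On $\{\chi>0\}$,
\begin{equation}\label{good}
\omega|Z_1|\le CY,\qquad\omega|v|\le C(Y+S).
\end{equation}
The derivatives of $\chi$ vanish almost everywhere outside $\{\chi>0,\ Y\ge c_*\}$. We have $|\partial_u\log\omega|\le CL^{-1/2}$ and $|\partial_z\log\omega|\le C(L+|z|)^{-1}\le C\omega$. Hence
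\begin{equation}\label{chix}
|D_x\chi|\le C(Y+S).
\end{equation}
On $\mathcal Z=\{|Z|\le2AL\}$ the weight $\omega$ is comparable to $L^{-1/2}$. Using \eqref{moll}, \eqref{rem} and \eqref{good}, we get on $\mathcal Z$
\begin{equation}\label{chit}
|D_t\chi|\le C\one_{\{\chi>0,\,Y\ge c_*\}}\big(1+S+L^{-1/2}|D_tU|\big)\le CQ .
\end{equation}

\emph{Step 2: the corrected pair.} Let $\beta=\vartheta\eta_u/L$, and set
\[
\tilde\eta=\eta-\chi\beta Z_1,\qquad\tilde q=q-\chi(\eta_u-\beta)U_1 .
\]
The two pointwise bounds follow from \eqref{good} and \eqref{rem}. The function $\beta$ vanishes outside $\mathcal Z$. By \eqref{ent} and \eqref{e1},
\begin{equation}\label{beta}
|\beta|+|\beta_z|\le\frac CL\one_{\mathcal Z},\qquad\beta_u=-\vartheta\frac UL\eta_{uz}+O\Big(\frac1L\Big)\one_{\mathcal Z}.
\end{equation}
From \eqref{ent} and \eqref{moll} we have $D_t\eta+D_xq=\eta_u(U_2+r)+\eta_zr_1$ and $D_tZ_1=U_2+D_xr_1$. In the derivatives of the correctors the two terms $\chi\beta_zU_1Z_1$ cancel, and we obtain
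\begin{align*}
D_t\tilde\eta+D_x\tilde q={}&(1-\chi)\eta_uU_2+\eta_ur+\eta_zr_1-\beta Z_1D_t\chi-(\eta_u-\beta)U_1D_x\chi\\
&-\chi\big[\beta D_xr_1+\beta_uZ_1(U_2+r)+\beta_zZ_1r_1-\beta_uU_1^2\big]\\
&-\chi\big[\beta_uZ_1v+U_1D_x\eta_u\big].
\end{align*}
On $\{\chi>0\}$ we have $(|\beta|+|\beta_u|+|\beta_z|)|Z_1|\le CY$, and everywhere $|Z|+|Z_1|\le Cm$. Thus the first two lines on the right are $O(Q)$, by \eqref{e1}, \eqref{rem}, \eqref{Q}, \eqref{chix} and \eqref{chit}.

For the third line, \eqref{ent} gives $D_x\eta_u=\eta_{zz}U_1+\eta_{uz}v$. Using \eqref{good}, \eqref{beta} and $Z_1=v+UU_1$, we find on $\{\chi>0\}$
\[
\beta_uZ_1v+U_1D_x\eta_u=-\vartheta\frac UL\eta_{uz}v^2+\Big(1-\vartheta+\frac\vartheta L\Big)\eta_{uz}U_1v+O(Q).
\]
The coefficient of $U_1v$ is $O(\omega)$ by \eqref{e1} and \eqref{e3}, so that term is $O(Q)$. Likewise $\vartheta v^2/L=O(Q)$. Inserting \eqref{e2}, we arrive at
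\begin{equation}\label{key}
D_t\tilde\eta+D_x\tilde q=-\chi\vartheta\,\one_{\{U\ge1\}}\frac UL\,\cA G''\Big(Z-\frac{U^2}2-\log U\Big)v^2+O(Q).
\end{equation}

\emph{Step 3: domination.} Identity \eqref{key} also holds for $G^*$, with the same $\chi$ and $\vartheta$, and then its main term is nonpositive. The corrected pair of $G^*$ equals $(\eta^*,q^*)(a,0)$ for large $|x|$. By \eqref{e1},
\[
\int_\R|\tilde\eta^*-\eta^*(a,0)|\,dx\le C\int_\R\big(|U-a|+|Z|+|Z|^{3/2}+m\big)dx\le CE_0^{1/2}.
\]
Applying $\cI$ to \eqref{key} for $G^*$ therefore bounds the absolute value of its main term by $CE_0^{1/2}$. This bounds the main term for $G$ as well, and the proof is complete.
\end{proof}

\subsection{Uniform Decay.}
\begin{lemma}\label{Lint}
There is a function $H(t)\ge0$ such that
\begin{equation}\label{cubic}
-\int_0^1w^2z\,dx\le\norm w^2+H,\qquad\int_0^1H\,dt\le CE_0^{5/4}.
\end{equation}
Moreover, $\norm w_{L^p((0,1)^2)}\le C_p$ for every $1\le p<7/2$.
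\end{lemma}
\begin{proof}
Fix $M\ge1$ and take the pairs of Lemma \ref{Lsign}. Correct them by Lemma \ref{Lprod}, and write $\mathsf m_j=\partial_t\tilde\eta_j+\partial_x\tilde q_j$. The corrected pairs vanish unless $(U,Z)\in\Omega$. By \eqref{size}, $\int|\tilde\eta_j|\,dx\le CE_0/M$. With $\tilde\Pi=\tilde\eta_2\tilde q_1-\tilde\eta_1\tilde q_2$, we have
\[
\frac d{dt}\iint_{y<x}\tilde\eta_2(y)\tilde\eta_1(x)\,dy\,dx=\int_\R\tilde\Pi\,dx+\iint_{y<x}\big(\mathsf m_2(y)\tilde\eta_1(x)+\tilde\eta_2(y)\mathsf m_1(x)\big)dy\,dx .
\]
Hence $\int_0^1\!\int_\R\tilde\Pi\le CE_0^{3/2}/M$.

Mollification gives $\varrho^2\le CE_0/\nu$. If $(U,Z)$ never lies in $\Omega$, then $\Pi=0$. Otherwise $\nu\le CE_0/M^2$ by \eqref{size}. Using \eqref{e1}, \eqref{size} and $|Z|^{1/2}\le C\nu^{-1/4}$, we get $|\Pi-\tilde\Pi|\le C\varrho\,(Y+\nu^{-1/4}S)$. Thus
\[
\int_0^1\!\!\int_\R|\Pi-\tilde\Pi|\le CE_0^{1/2}\big(\nu^{1/2}E_0^{1/4}+\nu^{1/4}E_0^{1/2}\big)\le CE_0^{5/4}M^{-1/2}.
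\]
In both cases $\int_0^1\!\int_\R\Pi\le CE_0^{5/4}M^{-1/2}$.

Now apply \eqref{P1} and \eqref{P2} to the solution and to its reflection. On the set $\{Z>U^2/4\}$, which \eqref{P2} does not cover, we have $U^4\le16Z^2$. After enlarging $A_1$, we obtain
\begin{equation}\label{two}
\iint\bar w^2|Z|\one_{\{Z\le-1\}}\le CE_0^{5/4},\qquad\iint U^2\one_{\{|U|\ge A_1M\}}\le CM^{-3/2}.
\end{equation}
The second inequality bounds $\bar w$ in $L^p$ for $p<7/2$. Also $|w-\bar w|\le CS$, so $\int|w-\bar w|^4dx\le C\cD E$ by \eqref{Sb}. This proves the $L^p$ bound.

Since $\kappa$ is even, $\int w^2z=\int w^2Z+\int(w^2-\overline{w^2})z$. We have $|w^2-\overline{w^2}|\le C\norm w_{L^\infty}S$ and $\norm w_{L^\infty}^2\le C\cD/\nu$. By \eqref{Sb}, the last integral is $O(\cD E^{1/2})$. Finally,
\[
-w^2Z\le w^2+2\bar w^2|Z|\one_{\{Z\le-1\}}+CS^2|Z|,\qquad\int S^2|Z|\,dx\le C\nu^{1/2}\cD E^{1/2}.
\]
So \eqref{cubic} holds with $H=2\int\bar w^2|Z|\one_{\{Z\le-1\}}dx+C\cD E^{1/2}$, by \eqref{two} and \eqref{energy}.
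\end{proof}

\begin{theorem}\label{T1}
Let $\rho,\delta,c_0,c_1>0$ and $w_d\ge0$. There are $C,\alpha>0$, depending only on these five numbers, with the following property. For every $\nu>0$ and every $(w_0,z_0)\in L^2(0,1)^2$, the solution of \eqref{sys}--\eqref{bc} satisfies
\begin{equation}\label{decay}
\norm{w(t)}^2+\rho\norm{z(t)}^2\le Ce^{-2\alpha t}\big(\norm{w_0}^2+\rho\norm{z_0}^2\big),\qquad t\ge0.
\end{equation}
\end{theorem}
\begin{proof}
For $\nu\ge1$, the inequality $\norm w^2\le2w(0)^2+2\norm{w_x}^2$ gives $E\le C\cD$, and the result follows from \eqref{energy}. Let $\nu\le1$. The function $\Psi=\int_0^xz$ satisfies $\Psi_t=w-w(0)-\delta\Psi$ and $|\Psi|\le\norm z$.

\emph{Small energy.} Let $E_0\le1$ and $J=(w,\Psi)$, so that $|J|\le E$. By \eqref{weak},
\[
J'=(w,w-w(0)-\delta\Psi)+(f(w)-z-\nu w_x,z)-F_1\Psi(1).
\]
Here $|F_1\Psi(1)|\le C(|w(1)|\norm z+|w(1)|^3)\le C\cD$. Using Young's inequality and \eqref{cubic} with $E_*=1$, we obtain on $[0,1]$
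\[
J'\ge\tfrac34\norm w^2+\tfrac12\int_0^1w^2z\,dx-C\cD\ge\tfrac12E-K\cD-H
\]
for a constant $K$. The functional $V=(K+2)E-J$ satisfies $E\le V\le(K+3)E$ and $V'\le-V/(2K+6)+H$. Hence
\[
V(1)\le e^{-1/(2K+6)}V(0)+CV(0)^{5/4}.
\]
Thus there are $\epsilon,\vartheta_0\in(0,1)$ such that $V(1)\le\vartheta_0V(0)$ whenever $E_0\le\epsilon$. As $E$ is nonincreasing, this step can be iterated. It proves \eqref{decay} for $E_0\le\epsilon$.

\emph{Large energy.} Let $J_1=(w,x)-a\int_0^1\Psi\,dx$, so that $|J_1|\le CE^{1/2}$. Taking $\phi=x$ in \eqref{weak} gives
\[
J_1'=\tfrac12\norm w^2+aw(0)+\int_0^1(a\delta\Psi-z-\nu w_x)\,dx-F_1 .
\]
Therefore $E\le J_1'+C(\cD^{1/2}+\cD)$, with no restriction on $E_0$. For $T\ge1$,
\[
TE(T)\le\int_0^TE\,dt\le C\big(T^{1/2}E_0^{1/2}+E_0\big).
\]
We can thus fix $T$, depending only on $C$ and $\epsilon$, such that $E(T)\le E_0/2$ whenever $E_0\ge\epsilon$. The energy halves on each interval of length $T$ until it is below $\epsilon$. From then on the first part applies, and \eqref{decay} follows.
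\end{proof}

\begin{remark}
The memory is essential. If $\rho=0$ and $w_d=0$, the closed loop linearized at zero is $w_t=\nu w_{xx}$ with Robin conditions. Its first eigenvalue is less than $\pi^2\nu$, so no rate independent of $\nu$ is possible.
\end{remark}

\section{Existence and Uniqueness.}\label{S3}
The analysis in \cite{SK} assumes compatible $H^3$ data. We record the standard argument for $L^2$ data. Constants in this section may depend on $\nu$.

\begin{theorem}\label{T2}
Let $\nu>0$ and $(w_0,z_0)\in L^2(0,1)^2$. For every $T>0$, problem \eqref{sys}--\eqref{bc} has a unique weak solution with $w\in C([0,T];L^2)\cap L^2(0,T;H^1)$ and $z\in H^1(0,T;L^2)$. It satisfies \eqref{energy}.
\end{theorem}
\begin{proof}
Seek $w^n$ in the span of $\{\cos k\pi x:0\le k\le n\}$, with \eqref{weak} imposed on this space and $z^n_t+\delta z^n=w^n_x$. The approximations satisfy \eqref{energy}. So they are global, and $w^n$ is bounded in $L^\infty(L^2)\cap L^2(H^1)$. By Agmon's inequality, $w^n$ is also bounded in $L^4(C[0,1])$. Then $w^n_t$ is bounded in $L^{4/3}((H^1)')$. The Aubin--Lions lemma gives a subsequence that converges in $L^2(C[0,1])$, hence in $L^3(C[0,1])$. This allows passage to the limit in every term.

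For any solution, $w_t$ lies in $L^2((H^1)')+L^{4/3}(C[0,1]')$, which is in duality with $L^2(H^1)\cap L^4(C[0,1])$. Mollification in time shows that $w\in C([0,T];L^2)$ and that $\phi=w$ is admissible in \eqref{weak}. This gives \eqref{energy}.

Let $(e,\zeta)$ be the difference of two solutions with first components $w$ and $\hat w$. Since the $g_i$ are increasing,
\[
\frac12\frac d{dt}\big(\norm e^2+\norm\zeta^2\big)+\nu\norm{e_x}^2\le C\big(1+\norm w_{H^1}+\norm{\hat w}_{H^1}\big)\norm e_{H^1}\norm e .
\]
Young's and Gr\"onwall's inequalities give uniqueness.
\end{proof}

\section{Inviscid Limit.}\label{S4}
We first show that the pairs \eqref{pair} exclude oscillations, even when the solutions are unbounded. For a probability measure $\mu$ we write $\langle\mu,h\rangle=\int h\,d\mu$.

\begin{lemma}\label{Lrig}
Let $\mu$ be a probability measure on $\R^2$ with $\langle\mu,|u|\rangle<\infty$. Suppose that
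\begin{equation}\label{comm}
\langle\mu,\eta\hat q-q\hat\eta\rangle=\langle\mu,\eta\rangle\langle\mu,\hat q\rangle-\langle\mu,q\rangle\langle\mu,\hat\eta\rangle
\end{equation}
for all pairs \eqref{pair} generated by functions in $C_c^\infty(\R)$. Then $W$ is constant $\mu$-almost everywhere.
\end{lemma}
\begin{proof}
Otherwise there is $\xi_0$ with $\mu(W<\xi_0)>0$ and $\mu(W>\xi_0)>0$. Choose a nonnegative $G\in C_c^\infty((-\infty,\xi_0))$ whose pair $(\eta,q)$ has $\langle\mu,q\rangle>0$. Choose a real $g\in C_c^\infty((\xi_0,\infty))$ with $\langle\mu,g(W)^2\rangle>0$. For $k\ge1$, let $H_k(\xi)=g(\xi)e^{ik\xi}/(ik)$, and let $(\eta_k,q_k)$ be the complex pair generated by $H_k'$. By bilinearity, \eqref{comm} holds for complex pairs.

By \eqref{phi} and an integration by parts,
\[
d_k:=q_k-\lambda\eta_k=\int_0^\infty H_k'(\varphi)\frac{\varphi_\tau}{\tau+\lambda^{-1}}\,d\tau=\int_0^\infty\frac{H_k(\varphi)}{(\tau+\lambda^{-1})^2}\,d\tau .
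\]
Since $\varphi$ has two monotone branches, van der Corput's lemma gives $|q_k|\le Ck^{-1/2}$ and $|d_k|\le C\lambda^2k^{-3/2}$, uniformly in $(u,z)$. For fixed $(u,z)$, stationary phase at $\tau=\lambda$ gives
\[
k^{1/2}q_k=I_kg(W)+o(1),\qquad ik^{3/2}d_k=\frac{I_kg(W)}{(\lambda+\lambda^{-1})^2}+o(1),\qquad|I_k|^2=\frac{2\pi}{1+\lambda^{-2}} .
\]
Now $\operatorname{Im}(\eta_k\overline{q_k})=\lambda^{-1}\operatorname{Im}(q_k\overline{d_k})$, which is at most $C\lambda k^{-2}$ in absolute value. By dominated convergence,
\begin{equation}\label{pos}
k^2\operatorname{Im}\langle\mu,\eta_k\overline{q_k}\rangle\to2\pi\big\langle\mu,g(W)^2(\lambda+\lambda^{-1})^{-3}\big\rangle>0 .
\end{equation}

Next we show that $(\eta_k,q_k)=O(k^{-2})$ uniformly on $\{W\le\xi_0\}$. With the functions \eqref{eq},
\[
(\eta_k,q_k)=\int H_k'(\xi)\,(\mathsf e',\mathsf q')(\xi)\,d\xi .
\]
After two integrations by parts, it suffices to bound three derivatives of $\mathsf e$ and $\mathsf q$ for $\xi-W\ge c$. Along either root of $\varphi=\xi$, put $p_1=d\tau/d\xi=1/\varphi_\tau$ and $p_2=d\log\tau/d\xi=1/(\tau\varphi_\tau)$. Then
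\[
p_1'=-p_1(p_1^2+p_2^2),\qquad p_2'=-p_2^2-p_2(p_1^2+p_2^2),
\]
so we need only bound $p_1$ and $p_2$. We have $\varphi_\tau^2\ge2(\xi-W)$. If $\tau\le\lambda/2$, then $|\tau\varphi_\tau|\ge\frac12$ by \eqref{phi}. If $\tau\ge\lambda/2$, convexity gives $\xi-W\le|\tau-\lambda||\varphi_\tau|\le|\tau\varphi_\tau|$. This proves the claim.

The pair $(\eta,q)$ is bounded and supported in $\{W\le\xi_0\}$. Applying \eqref{comm} to it and to $(\eta_k,q_k)$, we get
\[
\langle\mu,\eta_k\rangle=\frac{\langle\mu,\eta\rangle}{\langle\mu,q\rangle}\langle\mu,q_k\rangle+O(k^{-2}).
\]
The quotient is real, so $\operatorname{Im}\big(\langle\mu,\eta_k\rangle\overline{\langle\mu,q_k\rangle}\big)=O(k^{-5/2})$. By \eqref{comm} for $(\eta_k,q_k)$ and its conjugate, the left side equals $\operatorname{Im}\langle\mu,\eta_k\overline{q_k}\rangle$. This contradicts \eqref{pos}.
\end{proof}

\begin{theorem}\label{T3}
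Let $\rho,\delta,c_0,c_1>0$, $w_d\ge0$ and $(w_0,z_0)\in L^2(0,1)^2$. Let $(w^\nu,z^\nu)$ solve \eqref{sys}--\eqref{bc} with these data. Every sequence $\nu\to0$ has a subsequence along which, for every $T>0$,
\[
w^\nu\to w\ \text{ in }L^p((0,1)\times(0,T)),\ 1\le p<\tfrac72,\qquad z^\nu\to z\ \text{ in }L^p((0,1)\times(0,T)),\ 1\le p<2,
\]
and $w^\nu(i,\cdot)$ generates a Young measure $\mu^i_t$ on $\R$, $i=0,1$. The limit is weakly continuous in $t$ with values in $L^2(0,1)^2$, and has the following properties.
\begin{enumerate}
\item[(i)] It is a weak solution of $w_t+(f(w)-\rho z)_x=0$, $z_t+\delta z=w_x$, with the feedback law in relaxed form. That is, for all $\phi\in C_c^1([0,1]\times[0,\infty))$,
\begin{align*}
\iint\big(w\phi_t+(f(w)-\rho z)\phi_x\big)+(w_0,\phi(\cdot,0))&=\int_0^\infty\big(\langle\mu^1_t,F_1\rangle\phi(1,t)-\langle\mu^0_t,F_0\rangle\phi(0,t)\big)dt,\\
\iint\big(z\phi_t-\delta z\phi-w\phi_x\big)+(z_0,\phi(\cdot,0))&=\int_0^\infty\big(\langle\mu^0_t,\mathrm{id}\rangle\phi(0,t)-\langle\mu^1_t,\mathrm{id}\rangle\phi(1,t)\big)dt .
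\end{align*}
\item[(ii)] For all $t\ge0$,
\[
E(t)+\int_0^t\big(\rho\delta\norm z^2+\langle\mu^0_s,B_0\rangle+\langle\mu^1_s,B_1\rangle\big)ds\le E(0).
\]
\item[(iii)] It satisfies \eqref{decay}, with the same $C$ and $\alpha$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since the energy is nonincreasing, the lemmas of Section \ref{S2} apply on each interval $[n,n+1]$, with constants depending only on $E(0)$ and the fixed parameters. The mollified functions $(U^\nu,Z^\nu)$ are bounded in $L^\infty(L^2)$. Along a subsequence they generate a Young measure $\mu_{x,t}$ with finite second moments.

Let $G\in C_c^\infty(\R)$. It is dominated by Lemma \ref{Ldom}, and its pair is bounded by Lemma \ref{Lent}. By Lemmas \ref{Lbase} and \ref{Lprod}, $(\tilde\eta-\eta,\tilde q-q)=O(\nu^{1/2})$ in $L^2$, and $\partial_t\tilde\eta+\partial_x\tilde q$ is bounded in $L^1$. The div-curl lemma therefore gives \eqref{comm} for $\mu_{x,t}$, for almost every $(x,t)$. We first apply it to a countable dense set of functions $G$, and then use the last assertion of Lemma \ref{Lent}. In this way the exceptional set is independent of $G$.

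By Lemma \ref{Lrig}, $W(u,z)$ is constant $\mu_{x,t}$-almost everywhere. By reflection, so is $W(-u,z)$. The difference $W(u,z)-W(-u,z)$ does not depend on $z$ and is strictly decreasing in $u$. Hence $\mu_{x,t}$ is a Dirac mass, and $(U^\nu,Z^\nu)$ converges in measure. By \eqref{Sb} and Lemma \ref{Lbase}, $w^\nu+a-U^\nu$ and $z^\nu-Z^\nu$ tend to zero in $L^1$. The stated convergence now follows from Lemma \ref{Lint} and the energy bound.

By \eqref{energy}, the traces $w^\nu(i,\cdot)$ are bounded in $L^4(0,\infty)$. Along a further subsequence they generate Young measures $\mu^i_t$, and every polynomial of degree at most three in the traces converges weakly, locally in time, to its $\mu^i_t$-average. Also $\nu w^\nu_x\to0$ in $L^2$, and $f(w^\nu)\to f(w)$ in $L^1$ locally in time. Passing to the limit in \eqref{weak} and in $z_t+\delta z=w_x$ gives (i).

The same two equations show that $t\mapsto(w^\nu(t),\phi)$ and $t\mapsto(z^\nu(t),\phi)$ are equicontinuous for $\phi\in C^1[0,1]$. So the convergence holds weakly in $L^2$ for every $t$, and the limit is weakly continuous. Properties (ii) and (iii) follow from \eqref{energy}, Theorem \ref{T1} and lower semicontinuity.
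\end{proof}

\subsection{Error Estimates.}
The inviscid form of the feedback law is
\begin{equation}\label{bc0}
\rho z=g_0(w)\ \text{ at }x=0,\qquad\rho z=-g_1(w)\ \text{ at }x=1 .
\end{equation}
The next theorem shows that the relaxed law in Theorem \ref{T3} reduces to \eqref{bc0} as long as a Lipschitz solution exists.

\begin{theorem}\label{T4}
Suppose that $(\hat w,\hat z)$ is Lipschitz on $[0,1]\times[0,T]$ and solves \eqref{sys} with $\nu=0$, together with \eqref{bc0}. Let $(w^\nu,z^\nu)$ have the same initial data. Then
\[
\sup_{0\le t\le T}\big(\norm{w^\nu-\hat w}^2+\rho\norm{z^\nu-\hat z}^2\big)+\sum_{i=0}^1\int_0^T|w^\nu(i,t)-\hat w(i,t)|^2dt\le C\nu,
\]
where $C$ depends on $T$, $\norm{\hat w_x}_{L^\infty}$ and the gains. In particular, on $[0,T]$ every limit in Theorem \ref{T3} equals $(\hat w,\hat z)$, and $\mu^i_t$ is the Dirac mass at $\hat w(i,t)$ for almost every $t$.
\end{theorem}
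\begin{proof}
Write $w=w^\nu$, $e=w-\hat w$ and $\zeta=z^\nu-\hat z$. Subtract the weak formulations and test with $e$ and $\zeta$. This gives
\[
\frac12\frac d{dt}\big(\norm e^2+\norm\zeta^2\big)+\nu(w_x,e_x)+\delta\norm\zeta^2+\beta_0+\beta_1=-\frac12\int_0^1\hat w_xe^2\,dx,
\]
where, with all functions evaluated at $x=i$ and $s=2w+\hat w$,
\[
\beta_i=\big(g_i(w)-g_i(\hat w)\big)e-(-1)^i\Big(\frac a2+\frac s6\Big)e^2 .
\]
Since $w^2+w\hat w+\hat w^2\ge s^2/4$,
\[
\beta_i\ge\Big(c_i+\frac{s^2}{18c_i}-\frac{|s|}6\Big)e^2\ge\frac78c_ie^2 .
\]
Also $\nu(w_x,e_x)\ge-\frac\nu4\norm{\hat w_x}^2$. Gr\"onwall's inequality completes the proof.
\end{proof}

\section{Conclusion.}\label{S5}
With an exponential memory, the cubic Neumann feedback of \cite{SK} stabilizes the Burgers' equation globally and exponentially, with constants that do not deteriorate as the viscosity vanishes. The closed loop solutions are strongly compact in this limit for all finite-energy data. Their limits are global, exponentially decaying weak solutions of the inviscid system.

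Several questions remain open. We do not claim that $\alpha$ is optimal. Beyond the lifespan of a Lipschitz solution, we have not shown that the limit is unique or that the boundary measures $\mu^i_t$ are Dirac masses. The energy inequality is obtained in integrated form only. Its local form would follow from strong convergence of $z^\nu$ in $L^2$, which our estimates do not give.

\end{document}
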